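# Depth Can Close the Mean-Field Gap: Matching Matérn Evidence to Leading Order at Intermediate Widths

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep mean-field networks can express rich predictive distributions, but the known constructions may have a very poor ELBO. We show that this cost can be avoided in regression on a regular grid, with Gaussian noise and a Matérn-type Gaussian process signal of smoothness $\nu$. Let $I_n$ be the information that $n$ labels carry about the signal. Take a ReLU network with the standard Gaussian prior, a large enough constant depth, and width between $I_n^{1/2+\kappa}$ and $I_n^{1-\kappa}$ for some $\kappa>0$. In expectation, its best Gaussian mean-field ELBO is within $o(I_n)$ of the log evidence of the true process, which no Bayesian model exceeds. One posterior that achieves this also approximates the joint Gaussian process posterior on the grid. With one input and one hidden layer, every mean-field posterior falls short by at least a constant times $I_n(\log n)^{2\nu/(2\nu+1)}$, at every width and every scale of the Gaussian prior.

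## 1. Introduction

Variational inference (VI) for Bayesian neural networks usually treats the weights as independent. Farquhar et al. (2020a,b) proposed that this mean-field approximation matters little once the network is deep. Their theory concerns what mean-field networks can *express*, and they note that their universal approximator may have a very low evidence lower bound (ELBO).

That caveat is central, because VI selects by the ELBO. Foong et al. (2020) found that optimizing the ELBO destroys good uncertainty that was built into a deep network by hand. Coker et al. (2022) proved that very wide mean-field networks with odd activations ignore the data at any depth.

We prove a depth separation for the ELBO itself. Our setting is regression on a regular grid, with Gaussian noise and a Matérn-type signal. The network has the usual isotropic Gaussian prior, which encodes nothing about the kernel. We compare its mean-field ELBO with the log evidence of the process that generated the data, averaged over datasets. In §2 we explain why this comparison bounds the benefit of any richer posterior.

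In §3 we show that a deep network can use one weight matrix as a table of latent variables. The circuit that reads the table has a KL cost roughly proportional to the number of *neurons*. The capacity of the table is proportional to the number of *weights*.

In §4 we fill the table with local principal components of the signal. Suppose the depth is a large enough constant, and the information $I_n$ lies between the number of neurons and the number of weights, with polynomial margins. Then the ELBO matches the true log evidence up to $o(I_n)$. We derive consequences for every maximizer of the ELBO, and give an analogue for non-Gaussian stationary lattice signals.

In §5 we show that, in one dimension, a single hidden layer loses an unbounded multiple of $I_n$.

Three conclusions follow within this setting. First, depth can replace weight correlations without a change of prior. Second, no richer variational family improves the expected ELBO at leading order. Third, depth helps here by providing a cheap change of basis. Our results concern the optimum of the ELBO, and do not show that gradient descent finds it.

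## 2. What Should a Mean-Field ELBO Be Compared With?

### 2.1. Data, Network and Prior

The inputs are the $n=N^d$ points of $\mathcal X=\{0,1/N,\dots,(N-1)/N\}^d$. Here $d$ is fixed and $N\to\infty$ along powers of two. We identify functions with their vectors of values on $\mathcal X$, and $\|\cdot\|$ is the Euclidean norm. The labels are
$$y=F+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I),$$
where the random signal $F$ is independent of $\varepsilon$. Write $Z_\star(y)$ for the density of $y$, and $I_n$ for the mutual information between $F$ and $y$.

Call $F$ **Matérn-type** with smoothness $\nu>0$ if it is a centred stationary Gaussian process with covariance $(2\pi)^{-d}\int e^{i\omega\cdot(x-x')}S(\omega)\,d\omega$, where
$$S(\omega)|\omega|^{\alpha}\to c_0\in(0,\infty)\ \text{ as }|\omega|\to\infty,\qquad \alpha=2\nu+d.$$
Let $\Sigma$ be its covariance matrix on $\mathcal X$. The exact posterior of $F$ is $\mathcal N(Ay,A)$, where $A=\Sigma(I+\Sigma)^{-1}$. Both $I_n=\frac12\log\det(I+\Sigma)$ and the total posterior variance $\operatorname{tr}A$ have the order of the effective dimension
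$$D=n^{d/\alpha}$$
(see Appendix A.2).

The network has $L$ hidden layers of width $K$. With $h^0=x$, $K_0=d$ and $K_l=K$ otherwise,
$$h^l=\operatorname{ReLU}\!\big(K_{l-1}^{-1/2}W^lh^{l-1}+b^l\big),\qquad f_\theta(x)=K^{-1/2}W^{L+1}h^L+b^{L+1}.\tag{1}$$
The prior $p$ on $\theta$ is $\mathcal N(0,I)$, and
$$\operatorname{ELBO}(q)=\mathbb E_q\log\mathcal N(y;f_\theta,I)-\operatorname{KL}(q\|p).$$
A *Gaussian mean-field* $q$ is a Gaussian with diagonal covariance.

### 2.2. The Deficit Bounds the Variational Gap

For a measurable rule $y\mapsto q_y$, define the **deficit**
$$\Delta(q)=\mathbb E\big[\log Z_\star(y)-\operatorname{ELBO}(q_y)\big].$$
If $Z(y)$ is the evidence of the network, then
$$\Delta(q)=\operatorname{KL}(Z_\star\|Z)+\mathbb E\operatorname{KL}\big(q_y\,\|\,p(\theta\mid y)\big).\tag{2}$$
The deficit therefore bounds the expected divergence from the network's true posterior.

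Equation (2) holds for every Bayesian model, so no deficit is negative. No change of variational family, architecture or data-independent prior can raise the expected ELBO by more than $\Delta(q)$.

The natural scale is $I_n$, which is the expected KL divergence from the exact posterior of $F$ to its prior. A deficit of $o(I_n)$ means a vanishing loss per effective parameter.

## 3. A Weight Matrix as a Table

### 3.1. Simple Illustration

Suppose the input selects a column $j$ and a row $i$. Let one layer hold the indicator vector of $j$, and let the next switch off every unit except the $i$th. That unit then carries the single weight $W_{ij}$.

Computing the address requires about $K$ precisely specified weights, each costing $O(\log n)$ nats. The $K^2$ entries of $W$ need no such precision. Each can have exactly the posterior that it would have as a coefficient of a linear model.

### 3.2. The Cost of Reading the Table

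Cut $\mathcal X$ into $B$ congruent dyadic cubes, called *blocks*, and let $c(x)$ be the block of $x$. A *table* is a matrix $T\in\mathbb R^{B\times r}$.

Fix $\eta\in(0,1/2)$ and an integer $J$. A **table model** is a family of functions $g_T:\mathcal X\to[-\sqrt K,\sqrt K]$ with the following property. Whenever all entries of $T$ lie in $[-2n,2n]$, a fixed ReLU network computes $g_T(x)$ from the row $T_{c(x)}$ and the binary digits of $x$. This *decoder* has at most $J$ hidden layers, width at most $Jn^\eta$, and parameters of magnitude at most $n^J$.

**Lemma 1.** *There is $L_0=L_0(d,\eta,J)$ such that the following holds for each fixed $L\ge L_0$ and all large $n$. Consider a table model with*
$$r\le n^\eta,\qquad n^{2\eta}\le K\le n,\qquad Br\le K^2/16.$$
*Let $\rho$ be a law of $T$ with independent Gaussian entries, means in $[-n,n]$ and variances in $(0,1]$. Then there is a Gaussian mean-field $q$ for the network (1), with $T\sim\rho$ among its weights, such that*
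$$\operatorname{KL}(q\|p)\le\operatorname{KL}(\rho\|\mathcal N(0,I))+CKn^{2\eta},\qquad \mathbb E_q\|f_\theta-g_T\|^2\le n^{-7}.$$
*Here $C$ depends only on $d,\eta,J,L$.*

**Proof Sketch.** We build the addressing circuit and shrink its weights to the scale of the prior. Further layers restore the scale of the output. Negative biases silence all unused neurons, so their weights can stay at the prior. See Appendix A.1.

The KL divergence of the table enters with coefficient exactly one. This is what allows a sharp leading constant below.

## 4. Closing the Gap with Depth

### 4.1. Matching the Evidence and the Posterior

Write $W_2$ for the quadratic Wasserstein distance on $\mathbb R^n$, and $q^f$ for the law of $f_\theta$ under $q$.

**Theorem 1.** *Let $F$ be Matérn-type and let $0<\kappa<1/4$. There is $L_0=L_0(d,\nu,\kappa)$ with the following property. For every fixed $L\ge L_0$ and all widths*
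$$D^{1/2+\kappa}\le K\le D^{1-\kappa},$$
*there are Gaussian mean-field posteriors $q_y$ such that:*

*(a) $\Delta(q)=o(I_n)$ and $\mathbb E\operatorname{KL}(q_y\|p)\le(1+o(1))I_n$;*

*(b) $\mathbb E\,W_2^2\big(q_y^f,\mathcal N(Ay,A)\big)=o(\operatorname{tr}A)$.*

**Proof Sketch.** Take blocks somewhat larger than the finest scale that the data resolve. Treating them as independent costs only $o(I_n)$. By stationarity all blocks share one principal-component basis, so one small decoder serves them all. In that basis the posterior of the block model is exactly mean-field, and Lemma 1 places it in the network. See Appendix A.3.

Part (b) concerns the joint law of all $n$ function values, including their correlations. The error is negligible compared with the spread of the exact posterior.

### 4.2. What Every Optimum Inherits

A maximizer of the ELBO has a deficit no larger than that of Theorem 1. This alone constrains its predictions.

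**Theorem 2.** *Let $F\sim\mathcal N(0,\Sigma)$, and let $q$ be any rule with finite deficit $\Delta$. For every fixed orthogonal projection $P$ of rank $R$,*
$$\Big|\,\mathbb E\,\mathbb E_{q_y}\|P(f_\theta-Ay)\|^2-\operatorname{tr}(PA)\Big|\le9\sqrt{R\Delta}+2\Delta.$$

**Proof Sketch.** A small deficit forces the residual $y-f_\theta$ to resemble fresh noise that is independent of $\theta$. See Appendix A.4.

In the setting of Theorem 1, the error is $o(I_n)$ for every ELBO maximizer and every subspace of dimension $O(I_n)$. Such subspaces can hold all but an arbitrarily small fraction of $\operatorname{tr}A$, by (7) below. On average over datasets, draws from the optimum therefore have the correct spread about the exact posterior mean in those subspaces. This spread combines the variance of $q_y$ with the error of its mean, and the theorem does not separate them.

Raising the weight of the KL term gives a bound in all directions at once.

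**Corollary 1.** *In the setting of Theorem 1, fix $\lambda>1$. Let $q_y$ maximize $\mathbb E_q\log\mathcal N(y;f_\theta,I)-\lambda\operatorname{KL}(q\|p)$ over Gaussian mean-field $q$, to within one nat. Then*
$$\tfrac1n\,\mathbb E\,\mathbb E_{q_y}\|f_\theta-F\|^2=O\big(n^{-2\nu/(2\nu+d)}\big).$$

This is the order of the Bayes risk $\operatorname{tr}A/n$, with no logarithmic factor. The proof is in Appendix A.4.

### 4.3. Non-Gaussian Signals and More Weights Than Data

Now let the signal vary at the spacing of the data, so that the natural scale is $n$. The networks in the next theorem have more weights than observations.

**Theorem 3.** *Let $(F_i)_{i\in\mathbb Z^d}$ be any stationary random field with finite variance, and let the label at $i/N$ be $F_i+\varepsilon_i$. Let $0<\kappa<1/4$ and $n^{1/2+\kappa}\le K\le n^{1-\kappa}$, and fix $L\ge L_0(d,\kappa)$.*

*(a) There are Gaussian mean-field posteriors with $\Delta(q)=o(n)$ and $\mathbb E\operatorname{tr}\operatorname{Cov}_{q_y}(f_\theta)=o(n)$.*

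*(b) If $F$ is centred Gaussian, there are also Gaussian mean-field posteriors with $\Delta(q)=o(n)$ and $\mathbb EW_2^2(q_y^f,\mathcal N(Ay,A))=o(n)$.*

**Proof Sketch.** For (a), each table entry selects a codeword from a near-optimal quantizer for its block. Part (b) follows the proof of Theorem 1. See Appendix A.5.

This also shows a limit on what a good ELBO certifies. For independent $F_i\sim\mathcal N(0,1)$, the exact posterior has total variance $n/2$. The posteriors in (a) and (b) have the same ELBO to leading order, yet the first has almost no variance.

## 5. One Hidden Layer Is Not Enough

Let $d=1$ and consider
$$f_\theta(x)=b_0+\sum_{k=1}^Ka_k\operatorname{ReLU}(w_kx+b_k).\tag{3}$$
Give the parameters independent centred Gaussian priors, identical across hidden units. The four prior variances may be any positive numbers depending on $n$ and $K$.

**Theorem 4.** *Let $F$ be Matérn-type with $d=1$. There are $c>0$ and $n_0$, depending only on $S$, such that the following holds for $n\ge n_0$. For every width, every such prior, and every rule $q$ whose values are product distributions, Gaussian or not,*
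$$\Delta(q)\ge c\,I_n(\log n)^{2\nu/(2\nu+1)}.$$

**Proof Sketch.** The variance from an uncertain output weight spreads over the unit's whole active region, and independent units cannot cancel it. A unit can therefore supply fine detail only if its output weight is fixed to polynomial precision. Using $m$ such units costs order $m\log n$ and leaves a squared error of order $nm^{-2\nu}$. Balancing these gives the bound. Appendix A.6 gives the proof, including the step that rules out gains from fitting the noise.

**Remark.** A shallow network with weight correlations can do well, at least if its first layer is frozen. The Matérn-$3/2$ process solves $F''+2\lambda F'+\lambda^2F=s\dot B$, where $\dot B$ is white noise. By Girsanov's theorem, its law on $[0,1]$ has finite KL divergence from the solution of $F''=s\dot B$ with standard Gaussian initial value and slope. The latter is the limit of $b_0+b_1x+\sum_ka_k\operatorname{ReLU}(x-k/K)$ with $b_0,b_1\sim\mathcal N(0,1)$ and $a_k\sim\mathcal N(0,s^2/K)$. Full-covariance Gaussian VI is exact for this model, so its deficit is $O(1)$ once $K$ is large enough.

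For the Matérn-$3/2$ signal we thus have:

| Model | Posterior | Deficit |
|---|---|---|
| One hidden layer, frozen kinks | Full covariance | $O(1)$ |
| One hidden layer, as in (3) | Any mean-field | $\ge cI_n(\log n)^{3/4}$ |
| Deep, as in Theorem 1 | Gaussian mean-field | $o(I_n)$ |

## 6. Prior Work

The closest work is that of Farquhar et al. (2020a,b) and Foong et al. (2020). They prove universality results for deep mean-field networks without controlling the ELBO. Foong et al. also restrict the variance functions of single-layer networks, whereas Theorem 4 bounds their ELBO. Coker et al. (2022) let the width grow with the data fixed, which is outside our range of widths. The reversion of unused weights to the prior, which we exploit, was observed by Trippe & Turner (2018).

Contraction rates for variational deep networks are known up to logarithmic factors (Chérief-Abdellatif, 2020; Bai et al., 2020; Ohn & Lin, 2024; Castillo & Egels, 2024). So are rates for exact posteriors with Gaussian priors (Kong & Kim, 2024; Nguyen et al., 2026). Ou & Bölcskei (2024) and Nagler (2026) remove the logarithms for least-squares estimators. These results hold over function classes, while ours average over the signal on a grid. A rate does not determine the leading constant of the ELBO, and that constant is needed to show that the gap is negligible. We know of no earlier result that identifies it in this nonparametric setting.

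Several of our tools come from elsewhere:

- Storing order $K^2$ values at width $K$ is a known memorization device (Huang, 2003; Yun et al., 2019).
- Kohler & Langer (2021) use two-scale piecewise polynomial networks.
- Trading weight size for depth is standard; see Ou & Bölcskei (2024).
- Lemma 2 below is a Szegő–Widom estimate (Widom, 1963; Seeger et al., 2008), which we prove in the form we need.
- Theorem 3(a) follows the coding view of VI (Hinton & van Camp, 1993; Havasi et al., 2019) and uses a lemma of Li & El Gamal (2018).

## 7. Consequences and Discussion

In the setting studied here, the proposal to use depth instead of weight correlations holds for the objective that VI optimizes. The network can implement a basis in which the posterior nearly factorizes, at a cost that is negligible beside the information in the data.

The results have clear limits. The constant $L_0$ is large and we have not optimized it, so the depths from two to $L_0$ remain open. We treat regular designs, Gaussian noise, stationary signals and predictions at the design points. The shallow lower bound is one-dimensional. Finally, we have not shown that the exact maximizer has the right variance on each dataset. Theorem 3 suggests that this depends on lower-order terms of the ELBO.

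## A. Proofs

Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on $n$.

### A.1. Proof of Lemma 1

Put $H=n^4$. For $|v|\le H$ and an integer $j\ge0$,
$$\operatorname{ReLU}(v+H-2Hj)=(v+H)\mathbf 1[j=0].\tag{4}$$
The Hamming distance $\operatorname{ham}$ between a string of digits and a fixed string is affine in the digits.

**Step 1: an exact circuit.** Assume that all entries of $T$ lie in $[-2n,2n]$.

*Digits.* Each $t=Nx_i$ is an integer. Let $M_0$ be the largest power of two that is at most $n^\eta$. Suppose $0\le t<M_0u$, with $u\ge1$ a power of two. Then
$$\mathbf 1[t\ge ku]=\operatorname{ReLU}(t-ku+1)-\operatorname{ReLU}(t-ku),\qquad1\le k<M_0.$$
The digits of $\lfloor t/u\rfloor$ and the remainder $t\bmod u$ are affine in $t$ and these indicators. Repeat this $O(1/\eta)$ times, carrying along the digits already found. Using width $O(n^\eta)$, we reach a layer whose $O(\log n)$ units are the digits of $x$.

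*Column layer.* Let $m_1$ be the largest power of two that is at most $\min(B,K/2)$, and let $m_2=B/m_1$. Either $m_2=1$ or $m_1>K/4$, so $m_2r\le K/4$. Split the digits that determine $c(x)$ into strings $j(x)$ and $i(x)$, with $m_1$ and $m_2$ possible values. This layer holds the digits multiplied by $2H$, and the $m_1$ units
$$e_j=\operatorname{ReLU}\big(1-\operatorname{ham}(j(x),j)\big)=\mathbf 1[j(x)=j].$$

*Row layer.* This layer holds the digits and, for each $i$ and each $k\le r$, the unit
$$\operatorname{ReLU}\Big(\sum_jT_{(i,j),k}\,e_j+H-2H\operatorname{ham}(i(x),i)\Big)=(T_{c(x),k}+H)\mathbf 1[i(x)=i].$$
Since the incoming digits were scaled, all its weights outside $T$ have magnitude at most $1$.

*Readout.* The next layer holds the digits and the $r$ sums over $i$, which equal $T_{c(x),k}+H$. The decoder follows. A last layer holds the two units $\operatorname{ReLU}(\pm g_T(x))$.

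The circuit has $L_1$ hidden layers of width at most $K$, and its parameters and activations are bounded by $n^E$. Both $L_1$ and $E$ depend only on $d,\eta,J$. Only the column and row layers can be wider than $O(n^\eta)$, and all but $O(K\log n)$ of the weights between them are entries of $T$. So there are $O(Kn^\eta)$ parameters outside $T$, zeros included.

**Step 2: rescaling.** By homogeneity we may multiply the activations of layer $l$ by $s_l>0$. Take $s_0=1$. Take $s_l=s_{l-1}/\sqrt K$ at the row layer and $s_l=s_{l-1}n^{-E-1}$ elsewhere. In the parametrization (1), the entries of $T$ appear unchanged. All other parameters, and all activations, have magnitude at most $1$.

In each of the remaining $L-L_1$ hidden layers, use two units that multiply the previous two by $s_{L_1}^{-1/(L-L_1)}$. This factor is at most $n^\eta$ if $L\ge L_0:=\lceil L_1+L_1(E+1)/\eta\rceil$. The output is the difference of the last two units, and equals $g_T(x)$.

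This adds $O(L)$ parameters of magnitude at most $\sqrt Kn^\eta$. Every layer satisfies $\|h^l\|^2\le K$. Call the units used so far, together with the inputs and the output, *active*.

**Step 3: the posterior.** Let $\beta$ be a large constant. Take the parameters independent, as follows.

- The table has law $\rho$.
- Every other weight between active units, and every active bias, has the mean just specified and standard deviation $n^{-\beta}$.
- Every inactive bias is $\mathcal N(-\log n,1)$.
- Every weight into or out of an inactive unit is $\mathcal N(0,1)$.

For $\sigma\le1$,
$$\operatorname{KL}(\mathcal N(\mu,\sigma^2)\|\mathcal N(0,1))\le\mu^2/2+\log(1/\sigma).\tag{5}$$
So the KL divergence outside the table is $O(Kn^\eta\log n+Kn^{2\eta}+K\log^2n)=O(Kn^{2\eta})$.

**Step 4: the error.** Fix $x$ and expose the layers in order. With probability $1-n^{-\omega(1)}$, every parameter is within $\log n$ standard deviations of its mean. In particular, the entries of $T$ then lie in $[-2n,2n]$.

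Suppose that the inactive units of layer $l-1$ vanish and its active units are within $n^{-\beta+C(l-1)}$ of their circuit values. Then $\|h^{l-1}\|^2\le4K_{l-1}$. Given that layer, an inactive pre-activation in layer $l$ is Gaussian with mean $-\log n$ and variance at most $5$. It is positive with probability at most $e^{-(\log n)^2/10}$. The active units of layer $l$ have error at most $n^{-\beta+Cl}$, because widths and weights are polynomially bounded. Here $C$ does not depend on $\beta$.

For large $\beta$, induction gives $|f_\theta(x)-g_T(x)|\le n^{-5}$ with probability $1-n^{-\omega(1)}$. Bounding the output by a product of layer norms gives $\mathbb Ef_\theta(x)^4\le n^{O(1)}$, so Cauchy–Schwarz controls the exceptional event. Summing over $x$ finishes the proof. ∎

### A.2. Blocks Are Nearly Independent

Put $\Omega=n^{1/\alpha}$, so that $D=\Omega^d$. Let blocks have $b$ points per side and covariance $\Sigma_b$. Put $M=b\Omega/N$, so that $B=D/M^d$. Define
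$$\gamma=\tfrac12(2\pi)^{-d}\int\log(1+c_0|u|^{-\alpha})\,du\in(0,\infty).$$

**Lemma 2.** *Let $F$ be Matérn-type and $M\asymp n^\zeta$, with $0<\zeta<1/\alpha$. For each fixed $t>0$, both $\frac12\log\det(I+t\Sigma)$ and $\frac B2\log\det(I+t\Sigma_b)$ equal $(\gamma t^{d/\alpha}+o(1))D$.*

*Proof.* By Fischer's inequality, the first quantity is at most the second. We bound the first from below and the second from above.

*Lower bound.* The matrix $\Sigma$ is Toeplitz, with symbol
$$\mathsf S(\vartheta)=n\sum_{j\in\mathbb Z^d}S(N(\vartheta+2\pi j))\ge nS(N\vartheta),\qquad\vartheta\in[-\pi,\pi]^d.\tag{6}$$
Let $u_j$ be an orthonormal eigenbasis. The eigenvalues are the averages of $\mathsf S$ under the probability densities $(2\pi)^{-d}|\hat u_j|^2$, and $\sum_j|\hat u_j|^2=n$. Jensen's inequality gives
$$\log\det(I+t\Sigma)\ge\frac n{(2\pi)^d}\int\log(1+t\mathsf S)\ge\frac D{(2\pi)^d}\int_{|u|_\infty\le\pi N/\Omega}\log\big(1+tnS(\Omega u)\big)\,du.$$
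Since $N/\Omega\to\infty$ and $nS(\Omega u)\to c_0|u|^{-\alpha}$, Fatou's lemma gives the lower bound.

*Upper bound.* Let $\delta=(\log n)^{-2}$. Split $S$ at $|\omega|=\delta\Omega$, so that $\Sigma_b=\Sigma^{\rm lo}+\Sigma^{\rm hi}$. The function $X\mapsto\log\det(I+X)$ is subadditive on positive semidefinite matrices, so we treat the two parts separately.

For $|\omega|\le\delta\Omega$, the phase of $e^{i\omega\cdot x}$ varies by at most $\sqrt d\,\delta M$ on a block. Let $k=\lceil e^2\sqrt d\,\delta M\rceil$. The Taylor polynomial of degree $k-1$ has error at most $(\sqrt d\,\delta M)^k/k!\le e^{-k}$. Hence $\Sigma^{\rm lo}$ has trace at most $Cne^{-2k}=o(1)$ on the orthogonal complement of a subspace of dimension at most $k^d$. Its norm is at most $Cn$, so
$$\log\det(I+t\Sigma^{\rm lo})\le Ck^d\log n+o(1)=o(M^d).$$

Next fix $c_1>c_0$ and let $\varphi(u)=tc_1|u|^{-\alpha}\mathbf 1[|u|>\delta]$. The symbol of $t\Sigma^{\rm hi}$ is at most
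$$\mathsf G(\vartheta)=\sum_j\varphi\big(N(\vartheta+2\pi j)/\Omega\big).$$
Apply Hadamard's inequality in the Fourier basis with frequencies $\vartheta_0+2\pi j/b$, and average over $\vartheta_0$. If $\Phi_b$ is the product Fejér kernel, normalized as a probability density, this gives
$$\log\det(I+t\Sigma^{\rm hi})\le\frac{b^d}{(2\pi)^d}\int\log(1+\mathsf G*\Phi_b)\le\frac{b^d}{(2\pi)^d}\Big(\int\log(1+\mathsf G)+\|\mathsf G*\Phi_b-\mathsf G\|_1\Big).$$
By subadditivity of $\log(1+\cdot)$, the first term is at most $M^d(2\pi)^{-d}\int\log(1+\varphi)$.

For the second term, use $\|\varphi(\cdot-v)-\varphi\|_1\le C\delta^{d-1-\alpha}|v|$ and $\int|v|\Phi_b(v)\,dv\le C(\log b)/b$. The term is at most $CM^{d-1}\delta^{d-1-\alpha}\log n=o(M^d)$. Multiply by $B/2$, and let $n\to\infty$ and then $c_1\downarrow c_0$. ∎

In particular, $I_n\sim\gamma D$. An eigenvalue $\lambda$ of $\Sigma$ gives the eigenvalue $a=\lambda/(1+\lambda)$ of $A$, and
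$$\log(1+2\lambda)-\log(1+\lambda)\le a\le\log(1+\lambda).$$
So $\operatorname{tr}A\asymp D$.

Let $\tau_s(A)$ be the sum of the eigenvalues of $A$ below a fixed $s\in(0,1/2]$. If $a<s$, then $\lambda<2s$ and $a\le2s\log(1+\lambda/s)$. Therefore
$$\tau_s(A)\le2sB\log\det(I+\Sigma_b/s)=\big(4\gamma s^{1-d/\alpha}+o(1)\big)D.\tag{7}$$

### A.3. Proof of Theorem 1

**Step 1: a model whose posterior is mean-field.** Cut each block into congruent dyadic *cells* with more than $\ell$ points per side. Let $V$ be the space of vectors on a block that are polynomials of degree at most $\ell$ on each cell. Let $r=\dim V$, and let $\Pi$ be the orthogonal projection onto $V$.

Write $\Pi\Sigma_b\Pi=\sum_{k\le r}\lambda_k\phi_k\phi_k^\top$, where the $\phi_k$ form an orthonormal basis of $V$. Consider the linear model that equals $\sum_kT_{ck}\sqrt{\lambda_k}\phi_k$ on block $c$, with prior $T\sim\mathcal N(0,I)$. Its exact posterior $\rho_y$ has independent entries:
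$$T_{ck}\sim\mathcal N\Big(\frac{\sqrt{\lambda_k}\langle\phi_k,y_c\rangle}{1+\lambda_k},\ \frac1{1+\lambda_k}\Big).$$

Let $\tilde\Sigma$ be block diagonal with blocks $\Pi\Sigma_b\Pi$. Put $\Gamma=I+\Sigma$, $\tilde\Gamma=I+\tilde\Sigma$ and $\tilde A=I-\tilde\Gamma^{-1}$. The linear model has evidence $\mathcal N(y;0,\tilde\Gamma)$ and function posterior $\mathcal N(\tilde Ay,\tilde A)$. Since $\mathbb E\langle\phi_k,y_c\rangle^2=1+\lambda_k$,
$$\mathbb E\operatorname{KL}(\rho_y\|\mathcal N(0,I))=\tfrac12\log\det\tilde\Gamma\le\tfrac B2\log\det(I+\Sigma_b).\tag{8}$$
Let $e_n=B\operatorname{tr}((I-\Pi)\Sigma_b)$. Computing block by block gives $\operatorname{tr}(\tilde\Gamma^{-1}\Gamma)=n+e_n$. So the deficit of the linear model is
$$\Delta_0=\operatorname{KL}\big(\mathcal N(0,\Gamma)\|\mathcal N(0,\tilde\Gamma)\big)\le\tfrac B2\log\det(I+\Sigma_b)-I_n+\tfrac12e_n.\tag{9}$$

**Step 2: its posterior is close to the exact one.** Let $(\mu_j,u_j)$ be the eigenpairs of $X=\Gamma^{1/2}\tilde\Gamma^{-1}\Gamma^{1/2}$. Then
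$$2\Delta_0=\sum_j(\mu_j-1-\log\mu_j),\qquad\tilde A-A=\Gamma^{-1/2}(I-X)\Gamma^{-1/2}.$$
We have $\Gamma^{-1}\preceq I$ and $\Gamma^{-1}\preceq X^{-1}$. Also $(1-\mu)^2/\max(1,\mu)\le2(\mu-1-\log\mu)$. Hence
$$\|\tilde A-A\|_F^2\le\mathbb E\|(\tilde A-A)y\|^2=\sum_j(1-\mu_j)^2\,u_j^\top\Gamma^{-1}u_j\le4\Delta_0.$$

Let $(a_i,v_i)$ and $(\tilde a_j,\tilde v_j)$ be the eigenpairs of $A$ and $\tilde A$. Then
$$\|A^{1/2}-\tilde A^{1/2}\|_F^2=\sum_{i,j}\langle v_i,\tilde v_j\rangle^2\big(\sqrt{a_i}-\sqrt{\tilde a_j}\big)^2.$$
The last factor is at most $(a_i-\tilde a_j)^2/s$ if either eigenvalue is at least $s$. Otherwise it is at most $a_i+\tilde a_j$. Coupling the two Gaussians through a common standard normal vector gives
$$\mathbb EW_2^2\big(\mathcal N(\tilde Ay,\tilde A),\mathcal N(Ay,A)\big)\le4\Delta_0(1+1/s)+\tau_s(A)+\tau_s(\tilde A).\tag{10}$$

**Step 3: the decoder.** Let $g_T$ be the linear model clipped to $[-\sqrt K,\sqrt K]$. We check that this is a table model when $r\le n^\eta$.

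Use local coordinates $u\in[0,1)^d$ on each cell. The vector $\sqrt{\lambda_k}\phi_k$ has entries $O(\sqrt n)$. By Lagrange interpolation at well-separated grid points, so do its polynomial coefficients. The coefficients of the model on all cells of a block are therefore linear in $T_c$ and bounded by $H$. One layer of $r$ gates (4) selects those of the cell containing $x$.

Each coordinate of $u$ is a linear combination of digits of $x$. For a digit $z$ and $|v|\le H$,
$$zv=\operatorname{ReLU}\big(v+H-2H(1-z)\big)-Hz.$$
So $\ell$ further layers of width $O(\log n)$ evaluate the polynomial exactly. One more layer clips it. Thus $J$ depends only on $d$ and $\ell$.

**Step 4: transfer to the network.** Assume the size conditions of Lemma 1, which we verify in Step 5. If $\|y\|_\infty\le\sqrt K$, the means of $\rho_y$ have magnitude at most $\|y\|\le n$. Let $q_y$ be given by Lemma 1. Clipping does not increase the loss, and $\|y-g_T\|\le2n$. Therefore
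$$\operatorname{ELBO}(q_y)\ge\log\mathcal N(y;0,\tilde\Gamma)-CKn^{2\eta}.$$
If $\|y\|_\infty>\sqrt K$, take $q_y=p$. This event has probability at most $2ne^{-cK}$. All the quantities we average have polynomially bounded second moments, so the event contributes $o(1)$ to each. Thus
$$\Delta(q)\le\Delta_0+CKn^{2\eta}.\tag{11}$$

Clipping is $1$-Lipschitz. It moves the exact posterior by $o(1)$ in expected $W_2^2$, because $\mathbb E\|F-\operatorname{clip}F\|^2=o(1)$. By the triangle inequality, $\mathbb EW_2^2(q_y^f,\mathcal N(Ay,A))$ is at most twice the right side of (10), plus $o(1)$.

**Step 5: the scales.** Take $\eta=\kappa d/(3\alpha)$, so that $n^{3\eta}=D^\kappa$. Take $M\asymp n^{\eta/(2d)}$, degree $\ell=\lfloor\nu\rfloor$, and cells of side length $\varsigma\asymp1/(\Omega\log n)$. Then
$$r\asymp(M\log n)^d=o(n^\eta),\qquad Br\asymp D\log^dn=o(K^2),\qquad Kn^{2\eta}=o(D).$$
So Lemma 1 applies.

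On each cell, approximate $e^{i\omega\cdot x}$ by its Taylor polynomial if $|\omega|\varsigma\le1$, and by zero otherwise. Since $2\ell+2>2\nu$,
$$e_n\le Cn\int\min(1,|\omega|\varsigma)^{2\ell+2}S(\omega)\,d\omega\le Cn\varsigma^{2\nu}=o(D).$$
Lemma 2 and (9) give $\Delta_0=o(D)$. Part (a) follows from (8), (11) and Lemma 1.

By eigenvalue interlacing, (7) also holds for $\tilde A$. Part (b) follows from (10) by letting $n\to\infty$ and then $s\to0$. ∎

### A.4. Proofs of Theorem 2 and Corollary 1

*Theorem 2.* The deficit is the KL divergence from the joint law $Z_\star(y)\,dy\,q_y(d\theta)$ to $p(d\theta)\,\mathcal N(y;f_\theta,I)\,dy$. By the chain rule, the conditional law of $y-f_\theta$ given $\theta$ has average KL divergence at most $\Delta$ from $\mathcal N(0,I)$.

Talagrand (1996) proved that $W_2^2(\mu,\mathcal N(0,I))\le2\operatorname{KL}(\mu\|\mathcal N(0,I))$ for every law $\mu$. Applying this conditionally on $\theta$, we may write
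$$y=f_\theta+\xi+\delta,\qquad\mathbb E\|\delta\|^2\le2\Delta,$$
where $\xi\sim\mathcal N(0,I)$ is independent of $\theta$.

Let $\Gamma=I+\Sigma$ and $w=\Gamma^{-1}y-\xi$, so that $f_\theta-Ay=w-\delta$. By independence,
$$\mathbb E\langle P\Gamma^{-1}y,\xi\rangle=\operatorname{tr}(P\Gamma^{-1})+\mathbb E\langle\Gamma^{-1}\delta,P\xi\rangle.$$
The last term has magnitude at most $\sqrt{2R\Delta}$. Also $\mathbb E\|P\Gamma^{-1}y\|^2=\operatorname{tr}(P\Gamma^{-1})\le R$. So $\mathbb E\|Pw\|^2$ is at most $4R$, and is within $2\sqrt{2R\Delta}$ of $R-\operatorname{tr}(P\Gamma^{-1})=\operatorname{tr}(PA)$. Replacing $w$ by $w-\delta$ changes it by at most $4\sqrt{2R\Delta}+2\Delta$. Finally, $6\sqrt2<9$. ∎

*Corollary 1.* Put $\Lambda(\theta)=\frac12(\|y-f_\theta\|^2-\|\varepsilon\|^2)$ and $\beta=1/\lambda$. For fixed $F$ and $\theta$,
$$\mathbb E_\varepsilon\exp\big(-\beta\Lambda+\tfrac12\beta(1-\beta)\|f_\theta-F\|^2\big)=1.$$
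The Donsker–Varadhan and Jensen inequalities give
$$\tfrac12(1-\beta)\,\mathbb E\,\mathbb E_{q_y}\|f_\theta-F\|^2\le\mathbb E\big[\mathbb E_{q_y}\Lambda+\lambda\operatorname{KL}(q_y\|p)\big].$$
Our $q_y$ minimizes the bracket to within one. For any rule, $\mathbb E[\mathbb E_q\Lambda+\operatorname{KL}]=I_n+\Delta$. Comparing with the rule of Theorem 1 bounds the right side by $(\lambda+o(1))I_n$. Since $I_n/n\asymp n^{-2\nu/\alpha}$, the claim follows. ∎

### A.5. Proof of Theorem 3

Let $I(b)$ be the mutual information between signal and labels on a cube of side $b$. Differential entropy is subadditive, so $I(2b)\le2^dI(b)$. Hence $I(b)/b^d$ decreases to a limit $\iota$ along powers of two, and $I_n\ge\iota n$.

Take $\eta=\kappa/3$, so that $Kn^{2\eta}=o(n)$. Fix $b$ and put $m=b^d$. We obtain bounds of the form $(\epsilon_b+o(1))n$, where $\epsilon_b\to0$ as $b\to\infty$. The constant $J$ will not depend on $b$, so letting $b$ grow slowly with $n$ proves the theorem.

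*(b)* Apply Steps 1–4 of Appendix A.3 with single-point cells and $\ell=0$. Then $Br=n$, $e_n=0$ and $\Delta_0\le n(I(b)/m-\iota)$. In (10) use $\tau_s\le sn$, with $s\to0$ slowly as $b\to\infty$.

*(a)* We use Theorem 1 of Li & El Gamal (2018). If $I(X;Y)<\infty$, there is $U$ independent of $Y$ such that $X=g(Y,U)$ for some function $g$ and, in bits,
$$H(X\mid U)\le I(X;Y)+\log_2(I(X;Y)+1)+4.$$
Apply this to the signal $X$ and labels $Y$ of one block, for which $\mathbb E\|Y-X\|^2=m$. Some value of $U$ gives a quantizer $Q$ with, in nats,
$$H(Q(Y))+\tfrac12\mathbb E\|Y-Q(Y)\|^2\le I(b)+m/2+O(\log m).$$

Replace every codeword of norm above $m$ by zero. This can increase the error only when $\|Y\|>m/2$. The variables $\|Y\|^2/m$ are uniformly integrable, so the expected increase is $o(m)$. Then replace all but finitely many codewords by zero, at an expected cost of at most $1$. Neither step increases the entropy.

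Let $\pi_j>0$ be the probabilities of the remaining codewords, and divide $[0,1]$ into intervals of these lengths. Choose a continuous piecewise linear map from $\mathbb R$ into the ball of radius $m$ in $\mathbb R^m$ that equals codeword $j$ on the middle half of interval $j$. One ReLU layer computes this map. One layer of gates (4) selects the coordinate belonging to $x$. This is a table model with $r=1$.

If $Q(y_c)$ is codeword $j$, centre $T_c$ at the midpoint of interval $j$, with standard deviation $\pi_j/m$. By (5), this costs at most $\log(m/\pi_j)+1$. The entry leaves the middle half with probability at most $2e^{-m^2/32}$. So, per block, the expected KL divergence plus half the squared error is at most $I(b)+m/2+o(m)$. The variance per block is at most $8m^2e^{-m^2/32}$.

Finally, $-\mathbb E\log Z_\star=I_n+\frac n2+\frac n2\log2\pi$. Lemma 1 now gives both claims. ∎

### A.6. Proof of Theorem 4

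Here $D=n^{1/\alpha}$. We may assume $\operatorname{KL}:=\operatorname{KL}(q_y\|p)<\infty$. Define
$$\mathcal R=\operatorname{KL}+\tfrac12\big(\mathbb E_{q_y}\|y-f_\theta\|^2-\|\varepsilon\|^2\big),\qquad\text{so that}\quad\mathbb E\mathcal R=\Delta(q)+I_n.$$

Let $a_k$ have mean $\bar a_k$ and variance $v_k$ under $q_y$, and prior variance $\sigma_a^2$. Let $\chi_k$ be its KL divergence from the prior, and put $t_k=\bar a_k^2/v_k$. Gaussians maximize entropy at a given variance, so
$$2\chi_k\ge\frac{\bar a_k^2+v_k}{\sigma_a^2}-1-\log\frac{v_k}{\sigma_a^2}\ge\log(1+t_k).\tag{12}$$
Call unit $k$ *pinned* if $t_k>\sqrt D$, and let $m$ be the number of pinned units. Pinned units have $\chi_k\ge\frac14\log D$. The other units have $t_k\le(1+t_k)\log(1+t_k)\le4\sqrt D\chi_k$.

**Step 1: pinned units cost order $\log n$ each, however well they fit.** Define a data-independent sub-probability prior $p'$ as follows. Choose $m\le K$ with weight $2^{-m-1}$. Give each of the first $m$ units an output weight $\pm\sigma_a2^j$, with probability proportional to $(1+|j|)^{-2}$ for $j\in\mathbb Z$. Draw its $(w,b)$ from the original prior dilated by $2$. Draw all other parameters from the original prior.

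Now transform $q_y$ into a distribution $q'$. Put the pinned units first. For each of them write $\bar a_k=\pm\sigma_a2^j\beta$ with $1\le\beta<2$. Fix its output weight at $\pm\sigma_a2^j$, and multiply $(w_k,b_k)$ by $\beta$. By homogeneity this amounts to replacing $a_k$ by its mean, so the expected squared loss does not increase.

By (12) and $v_k\le\bar a_k^2$, we have $|j|\le C(1+\chi_k)$. The new output weight therefore costs at most $C+2\log(1+\chi_k)$. The cost of $(w_k,b_k)$ rises by at most $\log4$, because the prior dilated by $\beta$ has density at most four times that of the prior dilated by $2$. Including the cost of choosing $m$,
$$\operatorname{KL}(q'\|p')\le\operatorname{KL}-\tfrac m8\log D+\log2.$$

The ELBO of $q'$ is at most $\log Z'(y)$, where $Z'$ is the evidence of $p'$. Let $\Xi$ be the positive part of $\log(Z'(y)/\mathcal N(y;F,I))$. Markov's inequality gives $\Pr(\Xi>t)\le e^{-t}$, and we have shown
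$$\mathcal R\ge\tfrac m8\log D-\log2-\Xi.\tag{13}$$

**Step 2: two likely events.** Put $m_0=\lceil c_1(n/\log n)^{1/\alpha}\rceil$, where $c_1\in(0,1)$ is chosen below. Let $\mathcal H$ be the set of vectors that are affine on each part of some partition of the grid into at most $2m_0$ intervals.

The set $\{sF+h:s\in\mathbb R,\ h\in\mathcal H\}$ is a union of at most $n^{2m_0}$ subspaces of dimension at most $4m_0+1$. These subspaces are independent of $\varepsilon$. By Gaussian concentration and a union bound, with probability at least $0.99$,
$$|\langle\varepsilon,v\rangle|\le W\|v\|\ \text{ on this set},\qquad W^2=25m_0\log n.\tag{14}$$

Next let $w=\lfloor n/(24m_0)\rfloor$ and take $8m_0$ disjoint windows of $3w$ consecutive points. On a window, let $u$ take the values $(1,-2,1)/\sqrt{6w}$ on its three thirds. This unit vector is orthogonal to affine functions, and
$$|\hat u(\vartheta)|^2=\frac{|1-e^{iw\vartheta}|^6}{6w\,|1-e^{i\vartheta}|^2}\ge cw\quad\text{on }[1/w,2/w].$$
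By (6), $\operatorname{Var}\langle u,F\rangle\ge cnm_0^{-\alpha}$. So for some $c_2>0$ depending only on $S$, each window has $\langle u,F\rangle^2\ge c_2nm_0^{-\alpha}$ with probability at least $0.99$. By Markov's inequality, at least $4m_0$ windows do so with probability at least $0.98$.

Any $h\in\mathcal H$ fails to be affine on at most $2m_0$ windows. On this event, for small enough $c_1$,
$$\operatorname{dist}(F,\mathcal H)^2\ge2c_2nm_0^{1-\alpha}\ge416\,m_0\log n.\tag{15}$$

**Step 3: few pinned units give a poor fit.** Assume (14), (15) and $m<m_0$. Write $\phi_k=\operatorname{ReLU}(w_kx+b_k)$ and
$$\tilde f=b_0+\sum_{\rm pinned}a_k\phi_k+\sum_{\rm unpinned}\bar a_k\mathbb E_q\phi_k,\qquad V=\sum_{\rm unpinned}v_k\mathbb E_q\|\phi_k\|^2.$$
Independence gives $\mathbb E_q\|y-f_\theta\|^2\ge\mathbb E_q\|y-\tilde f\|^2+V$. Put $U=\operatorname{KL}+V/2$.

Let $G=\lceil D^{5/6}\rceil$. Partition the grid from both ends towards its midpoint. After $i$ points have been used on one side, take an interval of $\max(1,\lfloor i/G\rfloor)$ points, stopping at the midpoint. This gives $O(G\log n)=o(m_0)$ intervals. An interval of $j\ge2$ points has at least $Gj$ points on each side of it.

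A ReLU $\phi$ is affine on all these intervals except at most one. Let $\phi^\circ$ equal $\phi$ on that interval and zero elsewhere, with $\phi^\circ=0$ if there is none. Suppose the interval has $j$ points and $\phi$ has slope $\pm\mu$ per grid step on its active side. Then $\|\phi^\circ\|^2\le\mu^2j^3$ and $\|\phi\|^2\ge\mu^2(Gj)^3/3$. So $\|\phi^\circ\|\le2G^{-3/2}\|\phi\|$.

We may therefore write $\tilde f=h+\sum_{\rm unpinned}\bar a_k\mathbb E_q\phi_k^\circ$ with $h\in\mathcal H$. By Cauchy–Schwarz,
$$s:=\sum_{\rm unpinned}|\bar a_k|\,\mathbb E_q\|\phi_k^\circ\|\le2G^{-3/2}\Big(V\sum_{\rm unpinned}t_k\Big)^{1/2}\le\frac{4\sqrt{\operatorname{KL}\cdot V}}D\le\frac{3U}D.$$

Let $z=\|F-\tilde f\|$. Applying (14) to $F-h$ and to each $\phi_k^\circ\in\mathcal H$ gives $|\langle\varepsilon,F-\tilde f\rangle|\le W(z+2s)$. Since $W=o(D)$, we have $2Ws\le U/2$. Hence
$$\mathcal R\ge U+\mathbb E_q\big[z^2/2-Wz\big]-2Ws\ge U/2+\mathbb E_qz^2/4-W^2.$$

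If $U\ge D^{5/4}$, this exceeds $m_0\log n$. Otherwise $s\le3D^{1/4}$, so
$$z\ge\operatorname{dist}(F,\mathcal H)-s\ge\tfrac12\operatorname{dist}(F,\mathcal H).$$
Then (15) again gives $\mathcal R\ge m_0\log n$.

**Step 4: conclusion.** With probability at least $0.9$, (14), (15) and $\Xi\le5$ all hold. On this event $\mathcal R\ge cm_0\log n$, by (13) if $m\ge m_0$ and by Step 3 otherwise. Off the event, (13) gives $\mathcal R\ge-\log2-\Xi$, and $\mathbb E\Xi\le1$. So
$$\mathbb E\mathcal R\ge cD(\log n)^{1-1/\alpha}.$$
Since $1-1/\alpha=2\nu/(2\nu+1)$ and $I_n\asymp D$, subtracting $I_n$ proves the theorem. No constant depended on $K$ or on the prior variances. ∎
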